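# The Number of Nodes of the SLOPE Path in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The solution path of SLOPE is piecewise linear, and an exact path algorithm needs one iteration per node. We study the expected number of nodes with $n$ observations, $p$ variables and strictly decreasing positive weights. For Gaussian noise and any fixed design with unique solutions, we give an exact formula of Stein type for this expectation. We then apply it when $p\ge 2n$. For a standard Gaussian design and a bounded signal-to-noise ratio, the expected number of nodes is, up to logarithmic factors, at most $n^{3/2}p^{1/2}$ for all weights and at most $n^2$ for Benjamini–Hochberg weights of fixed level. The first order is attained, up to logarithmic factors, by the quasi-spherical weights when the response is pure noise and both $n$ and $p/n$ are large. When arbitrary normalized data $(X,y)$ are perturbed by Gaussian noise of level $\sigma\le n^{-1/2}$, the bound is $np/\sigma^2$ up to logarithmic factors.

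## 1 Introduction

Given $X\in\mathbb R^{n\times p}$ and $y\in\mathbb R^n$, the SLOPE estimator [4, 19] solves

$$\min_{b\in\mathbb R^p}\ \frac12\|y-Xb\|_2^2+\gamma J_\lambda(b),\qquad J_\lambda(b)=\sum_{i=1}^p\lambda_i|b|_{\downarrow i}. \tag{1}$$

Here $|b|_{\downarrow1}\ge\dots\ge|b|_{\downarrow p}$ are the ordered absolute values of $b$. Throughout, $\lambda_1>\dots>\lambda_p>0$.

Dupuis and Tardivel [8] showed that the solution, when unique, is piecewise linear in $\gamma$, and gave an algorithm that moves from each node to the next. Unlike the earlier algorithm of Nomura [13], theirs accepts $p>n$, and they run it on data with $n=71$ and $p=4088$. Its cost is governed by the number of nodes, which they bound only by the super-exponential number of SLOPE patterns.

More is known for the LASSO. Its path can have $(3^p+1)/2$ pieces [11]. For $n\ge p$, Li and Singer [10] and Sharma [16] proved polynomial bounds after a Gaussian perturbation of the design, in the spirit of smoothed analysis [17]. Their arguments exploit the separability of the $\ell_1$ norm, and we know of no published polynomial bound for SLOPE.

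Simulations in low dimension suggest a quadratic count. In one experiment of [13], with $n=10p$ and $p=20,40,80,160$, the mean numbers of nodes are $139$, $524$, $2031$ and $8118$. This is natural, since any two variables may meet. If this growth persisted for $p\gg n$, complete paths would be out of reach in the regime for which SLOPE was designed.

We show that for random and for perturbed data it does not persist.

- Theorem 1 expresses the expected number of nodes, for a fixed design with unique solutions and Gaussian noise, as a weighted total variation of the path.
- Theorem 2 treats standard Gaussian designs with $p\ge2n$ and bounded signal-to-noise ratio. Up to logarithms, the expected number of nodes is at most $n^{3/2}p^{1/2}$ for all weights, and at most $n^2$ for Benjamini–Hochberg weights. For pure noise, with $n$ and $p/n$ large, the quasi-spherical weights used in [8, 13] attain the first order.
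- Theorem 3 gives a bound nearly linear in $p$, for $p\ge2n$, when an arbitrary normalized design and response are both perturbed.

The proof of Theorem 1 combines Rice's crossing formula [1] with Stein's integration by parts [18]. Comparing the boundary of a normal cone with its interior is an idea used by Dadush and Hähnle [7] for the shadow simplex method. For SLOPE the comparison is an identity. The differentiation with respect to the design, and the link between residuals and degrees of freedom, follow ideas of [2, 3].

## 2 Basic notions on SLOPE

We write $\|v\|_{(t)}$ for the sum of the $t$ largest absolute values of $v$. The letters $c,C$ denote positive absolute constants which may change from line to line.

### 2.1 Patterns, levels and gaps

**Definition 1** *Let $s_1>\dots>s_k$ be the distinct nonzero absolute values of $b\in\mathbb R^p$, and let $s_{k+1}=0$. The* levels $\omega_j\in\{-1,0,1\}^p$, ranks $t_j$ *and* gaps $g_j$ *of $b$ are*

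$$(\omega_j)_i=\mathrm{sign}(b_i)\mathbf 1(|b_i|\ge s_j),\qquad t_j=\|\omega_j\|_1,\qquad g_j=s_j-s_{j+1},\qquad 1\le j\le k.$$

Thus $b=Wg$, where $W=(\omega_1|\dots|\omega_k)$. The matrix $W$ carries the same information as the SLOPE pattern of [15], and we call it the pattern of $b$. There are $k$ nonzero clusters, the $j$-th has $t_j-t_{j-1}$ elements (with $t_0=0$), and the support has size $t_k$. We put $\Lambda=(J_\lambda(\omega_1),\dots,J_\lambda(\omega_k))'$.

**Example 1** *For $b=(-2,7,0,2)'$, the levels are $(0,1,0,0)'$ and $(-1,1,0,1)'$, the ranks are $1$ and $3$, and the gaps are $5$ and $2$.*

### 2.2 Dual polyhedron

Define

$$K=\{u\in\mathbb R^n:\ \|X'u\|_{(t)}\le\lambda_1+\dots+\lambda_t\ \text{ for all }t\},\qquad K_W=\{u\in K:\ W'X'u=\Lambda\}.$$

Equivalently, $K$ is given by the inequalities $\omega'X'u\le J_\lambda(\omega)$ for nonzero $\omega\in\{-1,0,1\}^p$. For $u\in K$, let $T(u)$ be the set of those $\omega$ for which equality holds. Because the weights decrease strictly, $T(u)$ is the set of levels of a pattern [15, Theorem 6].

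By the optimality conditions [5, 8], a vector $Wg$ with $g\in(0,\infty)^k$ solves (1) if and only if

$$y=XWg+\gamma u\quad\text{for some }u\in K_W. \tag{2}$$

The residual $r=\gamma u$ is the Euclidean projection of $y$ onto $\gamma K$.

### 2.3 Nodes

Call $X$ *regular* if (1) has a unique solution $\widehat\beta(\gamma)$ for every $y$ and every $\gamma>0$. Almost every $X$ is regular [15, Proposition 3].

For regular $X$, the following facts are proved in [8]. The path is continuous and each pattern occupies an interval of values of $\gamma$. If a pattern $W$ occurs, then $XW$ is injective, so that $k\le n$, and on its interval

$$g(\gamma)=(W'X'XW)^{-1}(W'X'y-\gamma\Lambda). \tag{3}$$

**Definition 2** *A* node *is a value $\gamma>0$ such that the patterns just above and just below $\gamma$ differ. The number of nodes is denoted by $N$.*

From now on $k,\omega_j,t_j,g_j,u$ and $r$ refer to $\widehat\beta(\gamma)$. A dot denotes differentiation in $\gamma$, and $\dot\beta$ is the derivative of $\widehat\beta$.

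## 3 An exact formula for the expected number of nodes

**Theorem 1** *Let $X$ be regular and let $y=\mu+\tau\varepsilon$, where $\mu\in\mathbb R^n$, $\tau>0$ and $\varepsilon\sim\mathcal N(0,I_n)$. Then*

$$\mathbb E N=\frac1\tau\,\mathbb E\int_0^\infty\sum_{j=1}^{k}|\dot g_j(\gamma)|\ \varepsilon'X\omega_j(\gamma)\,d\gamma. \tag{4}$$

**Example 2** *If $|\dot g_j|$ is replaced by $-\dot g_j$, the integral telescopes to $\varepsilon'Py$, where $P$ projects onto the column space of $X$. The right-hand side then equals $\mathrm{rk}(X)$. Hence the excess of $\mathbb EN$ over $\mathrm{rk}(X)$ comes entirely from gaps that shrink as $\gamma$ decreases.*

We have $\sum_j|\dot g_j|\le2\sum_j|\dot s_j|\le2\sqrt n\|\dot\beta\|_2$. Theorem 1 therefore gives

$$\mathbb EN\le\frac{2\sqrt n}{\tau}\int_0^\infty\mathbb E\Big[\|X'\varepsilon\|_{(t_k)}\,\|\gamma\dot\beta\|_2\Big]\frac{d\gamma}{\gamma}, \tag{5}$$

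where the integrand is zero when $k=0$. By conditioning, (5) also holds when $X$ has a density and is independent of $\varepsilon$. To count nodes it is thus enough to estimate the speed of the path at one value of $\gamma$ at a time.

## 4 Number of nodes in high dimension

### 4.1 Gaussian designs

Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

**Theorem 2** *Let $p\ge2n$, let $X$ have independent $\mathcal N(0,1)$ entries, and let $y=X\beta^*+\tau\varepsilon$, where $\beta^*\in\mathbb R^p$, $\tau>0$ and $\varepsilon\sim\mathcal N(0,I_n)$ is independent of $X$. Put $S=1+\|\beta^*\|_2/\tau$.*

1. *For all weights $\lambda_1>\dots>\lambda_p>0$,*
$$\mathbb EN\le C\,S^3\,n^{3/2}p^{1/2}\log^2(Sp).$$

2. *For the Benjamini–Hochberg weights $\lambda_i=\Phi^{-1}(1-qi/(2p))$ with $0<q<1$,*
$$\mathbb EN\le C_q\,S^3\,n^2\log^5(Sp),$$
*where $C_q$ depends only on $q$.*

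3. *There is an absolute constant $C_0$ with the following property. If $\beta^*=0$, $n\ge C_0$ and $p\ge C_0n$, then for the quasi-spherical weights $\lambda_i=\sqrt i-\sqrt{i-1}$,*
$$\mathbb EN\ge c\,\frac{n^{3/2}p^{1/2}}{\sqrt{\log p}}.$$

No sparsity of $\beta^*$ is assumed, and the bounds cover the whole path, down to interpolation. Statements 1 and 3 determine the order of $\mathbb EN$ for quasi-spherical weights and pure noise, up to logarithms. Statements 2 and 3 show that the choice of weights can change the cost of the path by a power of $p/n$.

The exponents have a heuristic explanation. For quasi-spherical weights, $K$ is almost a ball, and $u$ turns by an angle of about $\sqrt{n/p}$ along the path. About $\sqrt{np}$ variables therefore travel between the null cluster and one very large cluster. Each of them passes about $n$ small clusters on the way.

### 4.2 Perturbed data

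**Theorem 3** *Let $p\ge2n$ and $0<\sigma\le n^{-1/2}$. Suppose that $\bar y$ and the columns of $\bar X$ have Euclidean norm at most $1$. Let $X=\bar X+\sigma G$ and $y=\bar y+\sigma\varepsilon$, where all entries of $G$ and $\varepsilon$ are independent $\mathcal N(0,1)$. Then, for all weights $\lambda_1>\dots>\lambda_p>0$,*

$$\mathbb EN\le C\,\frac{np}{\sigma^2}\,\log^{3/2}\frac p\sigma .$$

The matrix $\bar X$ may be rank deficient or have repeated columns. The bound does not depend on the spacing of the weights.

## 5 Conclusion and future works

In the models of Theorems 2 and 3, the expected number of nodes is polynomial, and it grows much more slowly with $p$ than the number of pairs of variables. This gives a theoretical basis for computing complete SLOPE paths in high dimension.

Several questions remain open. We have not optimized the logarithms or the power of $S$ in Theorem 2, and we have no lower bound for Benjamini–Hochberg weights. We do not claim that Theorem 3 is sharp, and its proof needs the response to be perturbed as well as the design. Finally, all our results concern expectations. Concentration of $N$ would presumably require a version of (4) for pairs of nodes.

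## 6 Appendix

In the proofs, $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix.

### Proof of Theorem 1

**Nodes are simple.** Let $u\in K$ and let $W$ be the pattern whose levels form $T(u)$. By (2), this pattern occurs for $\gamma=1$ and the response $XW(1,\dots,1)'+u$. Hence the vectors $X\omega$, $\omega\in T(u)$, are linearly independent.

The levels of $\widehat\beta(\gamma)$ belong to $T(u(\gamma))$. Suppose that for some $\gamma$ this set has at least $k+2$ elements. By (2), $y/\gamma$ then lies in one of finitely many affine subspaces of dimension at most $k+(n-k-2)$. So $y$ lies in a finite union of proper linear subspaces. Consequently, almost surely,

$$|T(u(\gamma))|\le k(\gamma)+1\quad\text{for all }\gamma>0. \tag{6}$$

By continuity, the patterns on both sides of a node $\gamma$ contain the levels of $\widehat\beta(\gamma)$ and are contained in $T(u(\gamma))$. By (6), one of them is obtained from the other by deleting a single level. We associate with the node the pair $(W,j)$, where $W$ is the larger pattern and $\omega_j$ is the deleted level.

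**Probability of a given node.** Fix $W$ with $XW$ injective. Write $y=XWz+y_\perp$ with $W'X'y_\perp=0$, and put $d=-(W'X'XW)^{-1}\Lambda$. Define

$$g(\gamma)=z+\gamma d,\qquad u_W(\gamma)=y_\perp/\gamma-XWd.$$

By (2) and (3), the pattern at $\gamma$ is $W$ exactly when $g(\gamma)>0$ and $u_W(\gamma)\in K$. In that case $\dot g=d$. The second condition does not involve $z$.

If $(W,j)$ is associated with a node $\gamma$, then $d_j\ne0$ and

$$g_j(\gamma)=0,\qquad g_i(\gamma)>0\ \ (i\ne j),\qquad u_W(\gamma)\in K. \tag{7}$$

Conversely, suppose that $d_j\neq0$ and that (7) holds for some $\gamma>0$. By (6), $T(u_W(\gamma))$ consists of the levels of $W$, so $u_W$ stays in $K$ near $\gamma$. The pattern is then $W$ on the side where $g_j>0$ and differs from $W$ on the other side. Thus $\gamma$ is a node associated with $(W,j)$.

Let $f$ be the density of $(z,y_\perp)$. The substitution $z_j=-\gamma d_j$ shows that the probability of such a node is

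$$\int_0^\infty|d_j|\int_{u_W(\gamma)\in K}\ \int_{g_i>0,\,i\ne j}f(g-\gamma d,y_\perp)\big|_{g_j=0}\ \prod_{i\ne j}dg_i\ dy_\perp\,d\gamma .$$

Since $-\partial f/\partial z_j=\tau^{-1}(\varepsilon'X\omega_j)f$, the value of $f$ at $g_j=0$ equals $\tau^{-1}\int_0^\infty(\varepsilon'X\omega_j)f\,dg_j$. The probability is therefore

$$\frac1\tau\int_0^\infty\mathbb E\big[\,|d_j|\,\varepsilon'X\omega_j\,\mathbf 1(\text{the pattern at }\gamma\text{ is }W)\big]d\gamma .$$

Summing over the finitely many pairs $(W,j)$ proves (4). Fubini's theorem applies because $\widehat\beta(\gamma)=0$ once $\gamma$ exceeds a fixed multiple of $\|y\|$. ∎

### Auxiliary results

**Lemma 1** *Let $X$ be regular with $K$ bounded, and let $y=\mu+\varepsilon$ with $\varepsilon\sim\mathcal N(0,I_n)$. For every function $\theta$ on $\{0,\dots,n\}$,*

$$\gamma\frac{d}{d\gamma}\mathbb E\,\theta(k)=\mathbb E\big[\theta(k)(n-k-\varepsilon'r)\big].$$

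The case $\theta=1$ is the known formula for the degrees of freedom of SLOPE [12].

*Proof:* The range of $XW$ is orthogonal to the affine space $\{u:W'X'u=\Lambda\}$. By (2), the probability of the pattern $W$ is a constant independent of $\gamma$ times

$$\gamma^{n-k}\int_{g>0}\int_{K_W}\exp\big(-\tfrac12\|XWg+\gamma u-\mu\|^2\big)\,du\,dg,$$

where $du$ is $(n-k)$-dimensional volume. Differentiate in $\gamma$, multiply by $\theta(k)$ and sum over $W$. ∎

The next estimate is a standard volumetric bound of Kashin type, written so as to allow an arbitrary mean.

**Lemma 2** *Let $p\ge2n$ and $X=\bar X+\sigma G$, with $\bar X$ arbitrary and $G$ standard Gaussian. Put $\nu=\min_{\|u\|=1}\|X'u\|_1/p$. Then $\mathbb P(\nu\le\delta\sigma)\le(C\delta)^{p/4}$ for all $\delta>0$.*

*Proof:* We may take $\sigma=1$ and $\delta$ small. Let $L=\delta^{-1/4}$. The event $\|G\|>L\sqrt p$ has probability at most $e^{-L^2p/8}\le\delta^{p/4}$.

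Off this event, a unit vector with $\|X'u\|_1\le\delta p$ satisfies $|u|_*\le2L$, where $|u|_*=\max(\|u\|,\|\bar X'u\|_1/p)$. The set of unit vectors with $|u|_*\le2L$ has a $(\delta/L)$-net for $|\cdot|_*$ of size at most $(5L^2/\delta)^n$. Some point $u_0$ of the net then satisfies $\|X'u_0\|_1\le3\delta p$.

For fixed $u_0$, this has probability at most $(2\pi)^{-p/2}(6\delta p)^p/p!\le(7\delta)^p$. A union bound and $n\le p/2$ conclude the proof. ∎

The next lemma gives the exact conditional law of the velocity of the path. Work in the model of Theorem 2 with $\tau=1$, fix $\gamma$, and let $\mathcal F$ be generated by $(\widehat\beta,u,X'u)$. On $\{k\ge1\}$, where $u\neq0$, let the columns of $Q$ be an orthonormal basis of the range of $W$. Put

$$h=\widehat\beta-\beta^*,\quad \Sigma=Q'(I+hh')^{-1}Q,\quad a=\frac{Q'X'u}{\|u\|},\quad \alpha=\|\Sigma^{-1/2}a\|,\quad e=\frac{\Sigma^{-1/2}a}{\alpha}.$$

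These quantities are $\mathcal F$-measurable. Let $\varepsilon_\perp$ be the component of $\varepsilon$ orthogonal to $u$.

**Lemma 3** *Conditionally on $\mathcal F$, the following hold on $\{k\ge1\}$.*

1. *The vector $\gamma\dot\beta$ has the law of*
$$-\frac{\alpha\|r\|}{\alpha^2+\eta^2}\;Q\Sigma^{-1/2}\Big(e+\frac\zeta\kappa\Big),$$
*where $\zeta,\kappa,\eta$ are independent, $\zeta$ is standard Gaussian on $e^\perp\subset\mathbb R^k$, $\kappa^2\sim\chi^2_{n-k+3}$ and $\mathbb E\eta^2\le n+1$.*

2. $\displaystyle \mathbb E\big[\|a\|^2\|\gamma\dot\beta\|^2\mid\mathcal F\big]\le\|r\|^2\Big(\frac n{n-k+1}+\|h\|^2\Big).$

3. *For all $x>0$,* $\displaystyle\ \mathbb P\Big(\|\varepsilon_\perp\|^2>\frac{x\|h\|^2}{1+\|h\|^2}\,\Big|\,\mathcal F\Big)\le\big(3\,\mathbb P(\chi^2_{n-1}>x)\big)^{1/2}.$

*Proof:* **Conditional law of the design.** Fix the pattern $W$ and put $\Delta=\det(W'X'XW)$. Write $v=X'u$ and $X=uv'/\|u\|^2+Z$, so that $Z'u=0$.

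For fixed $X$, (2) gives $dy=\gamma^{n-k}\Delta^{1/2}\,dg\,d\mathcal H^{n-k}(u)$, where $\mathcal H^{n-k}$ is volume on $K_W$. Apply the coarea formula to the level set $\{(X,u):W'X'u=\Lambda\}$, once with $X$ fixed and once with $u$ fixed. This gives

$$\Delta^{-1/2}\,d\mathcal H^{n-k}(u)\,dX=\det(W'W)^{-1/2}\|u\|^{-p}\,dZ\,d\mathcal H^{p-k}(v)\,du .$$

So the Jacobian of $(g,u,v,Z)\mapsto(X,y)$ depends on $Z$ only through the factor $\Delta$. The constraints $g>0$ and $u\in K_W$ involve only $g$ and $v$. Moreover $\varepsilon=Xh+\gamma u$, whence $\varepsilon_\perp=Zh$. The conditional density of $Z$ is therefore proportional to

$$\det(aa'+Q'Z'ZQ)\,\exp\big(-\tfrac12\|Z\|_F^2-\tfrac12\|Zh\|^2\big). \tag{8}$$

Call *untilted* the law obtained by omitting the determinant. Under it, $Z$ has $n-1$ independent $\mathcal N(0,(I+hh')^{-1})$ rows in an orthonormal basis of $u^\perp$.

**1)** Write $ZQ=Y\Sigma^{1/2}$, so that $Y$ is standard Gaussian under the untilted law. By (3),

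$$\gamma\dot\beta=-Q(Q'X'XQ)^{-1}Q'X'r=-\alpha\|r\|\,Q\Sigma^{-1/2}(\alpha^2ee'+Y'Y)^{-1}e .$$

Take $e$ as first basis vector and write $Y=(Y_1|Y_2)$, where $Y_1$ is one column. Let $\eta$ be the distance from $Y_1$ to the range of $Y_2$, and let $w=(Y_2'Y_2)^{-1}Y_2'Y_1$. Block inversion gives

$$(\alpha^2ee'+Y'Y)^{-1}e=\frac{(1,-w')'}{\alpha^2+\eta^2},\qquad \det(\alpha^2ee'+Y'Y)=(\alpha^2+\eta^2)\det(Y_2'Y_2).$$

Under the untilted law, $\eta^2\sim\chi^2_{n-k}$ is independent of $(Y_2,w)$, the matrix $Y_2'Y_2$ is Wishart with $n-1$ degrees of freedom, and $w\sim\mathcal N(0,(Y_2'Y_2)^{-1})$ given $Y_2$.

The determinant factorizes, so tilting preserves the independence and the conditional law of $w$. It turns $\eta^2$ into a mixture of $\chi^2_{n-k}$ and $\chi^2_{n-k+2}$, and raises the Wishart degrees of freedom to $n+1$. Hence $w$, which has dimension $k-1$, has the multivariate Student law of $-\zeta/\kappa$.

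**2)** By the Sherman–Morrison formula, $\Sigma^{-1}=I+bb'$, where

$$b=\frac{Q'h}{(1+\|h\|^2-\|Q'h\|^2)^{1/2}}. \tag{9}$$

In particular $\alpha\ge\|a\|$ and $\|b\|\le\|h\|$. The second moment matrix of $e+\zeta/\kappa$ is $ee'+(I-ee')/(n-k+1)$. Its trace is $n/(n-k+1)$ and its norm is $1$. The claim follows from statement 1.

**3)** We may assume $h\neq0$. Under the untilted law, $Zh$ is independent of $Z(I-hh'/\|h\|^2)$, and its $n-1$ coordinates are independent with variance $\|h\|^2/(1+\|h\|^2)$.

Given $Z(I-hh'/\|h\|^2)$, the matrix $X$ depends on $Zh$ through a term of rank one. By the Cauchy–Binet formula, the determinant in (8) is then a sum of squares of affine functions of $Zh$. Its $L^2$ norm is thus at most $\sqrt3$ times its mean. The Cauchy–Schwarz inequality concludes the proof. ∎

For $0<x\le1$ and $z\ge0$, define

$$z(x)=\Phi^{-1}(1-x/2),\qquad F(x)=\int_0^xz(x')\,dx'=2\phi(z(x)),\qquad \psi(z)=\frac{z(1-\Phi(z))}{\phi(z)}.$$

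Then $xF'(x)/F(x)=\psi(z(x))$. Mills' inequality reads $\psi(z)>z^2/(1+z^2)$ for $z>0$. It shows that $\psi'(z)=(1+z^2)(1-\Phi(z))/\phi(z)-z$ is positive. Since $\psi'(z)\sim2/z^3$ at infinity, we have $\psi'(z)\ge c/(1+z)^3$. The function $\psi$ increases from $0$ to $1$.

**Lemma 4** *Let $X$ be standard Gaussian and $p\ge2$. With probability at least $1-p^{-2}$, for all unit vectors $u$ and all $1\le t\le p$,*

$$\big|\,\|X'u\|_{(t)}-pF(t/p)\big|\le C\sqrt{t(n+\log p)}.$$

*Proof:* Let $\xi\sim\mathcal N(0,I_p)$. The norm $\|\cdot\|_{(t)}$ is $\sqrt t$-Lipschitz. By Gordon's inequalities [9], the minimum and the maximum of $\|X'u\|_{(t)}$ over the unit sphere have means within $\sqrt{tn}$ of $\mathbb E\|\xi\|_{(t)}$. By Gaussian concentration and a union bound, with the stated probability they are all within $C\sqrt{t\log p}$ of their means.

Let $B$ count the indices with $|\xi_i|>z(t/p)$. Then $B$ is binomial with mean $t$, and $\mathbb E\|\xi\|_{(B)}=pF(t/p)$. Finally,

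$$\mathbb E\big|\|\xi\|_{(B)}-\|\xi\|_{(t)}\big|\le\mathbb E\big[|B-t|\,\|\xi\|_\infty\big]\le C\sqrt{t\log p}.\qquad∎$$

**Normalization for the upper bounds.** When $p$ is bounded, so is the number of patterns. We may therefore assume $p\ge200$. By Lemma 2, $\sigma/\nu$ then has bounded moments up to order $40$, where $\sigma=1$ in Theorem 2.

Rescaling $\lambda$ does not change $N$, so we assume $\sum_i\lambda_i=p$. Then $\lambda_1+\dots+\lambda_t\ge t$, $J_\lambda\ge\|\cdot\|_1$ and $\|X'u\|_1\le p$. Also $J_\lambda(\widehat\beta)=u'X\widehat\beta\le u'y$. It follows that

$$\|u\|\le\frac1\nu,\qquad\|\widehat\beta\|_1\le\frac{\|y\|}\nu,\qquad\|r\|^2+\|X\widehat\beta\|^2\le\|y\|^2,\qquad\widehat\beta=0\ \text{ if }\gamma\ge\|X'y\|_\infty. \tag{10}$$

### Proof of Theorem 2

By scaling we take $\tau=1$.

**Proof of 1) Reduction to the residual.** Since $\omega_k$ lies in the range of $Q$,

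$$\|a\|\ge\frac{J_\lambda(\omega_k)}{\sqrt{t_k}\,\|u\|}\ge\nu\sqrt{t_k}.$$

Let $s$ be the largest support size along the path. Put

$$D=\min\big(\|X'\varepsilon\|,\sqrt s\,\|X'\varepsilon\|_\infty\big),\qquad V(\gamma)=\mathbb E\Big[\|r\|^2\Big(\frac n{n-k+1}+\|h\|^2\Big)\mathbf 1(k\ge1)\Big].$$

Then $\|X'\varepsilon\|_{(t_k)}\le D\sqrt{t_k}\le D\|a\|/\nu$. By (5), the Cauchy–Schwarz inequality and Lemma 3,

$$\mathbb EN\le2\sqrt n\,\Big(\mathbb E\frac{D^2}{\nu^2}\Big)^{1/2}\int_0^\infty\sqrt{V(\gamma)}\,\frac{d\gamma}\gamma. \tag{11}$$

We have $\mathbb E(D^2/\nu^2)\le Cnp$. With $\ell=\log(Sp)$, it remains to prove

$$\int_0^\infty\sqrt{V(\gamma)}\,\frac{d\gamma}\gamma\le CS^3\sqrt n\,\ell^2. \tag{12}$$

**The two ends of the path.** By (10), $\|r\|\le\gamma/\nu$ and $\|h\|\le S+\|y\|/\nu$. Hence $V(\gamma)\le CS^2n\gamma^2$. Also, since $\mathbb E\|X'y\|^2\le CS^2p^2$,

$$V(\gamma)\le CS^4n^2\,\mathbb P(\|X'y\|_\infty>\gamma)^{1/2}\le CS^5p^3/\gamma .$$

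Let $\Gamma=(Sp)^5$. The ranges $\gamma\le1$ and $\gamma\ge\Gamma$ contribute at most $CS\sqrt n$ to (12). The remaining range has mass $5\ell$ for the measure $d\gamma/\gamma$.

**A bound on $h$.** By [14, Theorem 1], with probability at least $1-Ce^{-cn}$,

$$\|Xb\|\ge\tfrac14\sqrt n\,\|b\|-9\sqrt{\log p}\,\|b\|_1\quad\text{for all }b.$$

The events $\nu\ge c$ and $\|y\|\le2S\sqrt n$ also have probability at least $1-Ce^{-cn}$. On the intersection of these three events, (10) gives

$$1+\|h\|^2\le H^2:=CS^2\log p\quad\text{for all }\gamma .$$

On the complement we use $\|h\|\le S+\|y\|/\nu$ and the Cauchy–Schwarz inequality. We obtain

$$\mathbb E\big[\|r\|^2\|h\|^2\big]\le CnS^2H^2. \tag{13}$$

**The residual is small when $k$ is close to $n$.** We claim that

$$I:=\int_1^\Gamma\mathbb E\frac{\|r\|^2}{n-k+1}\,\frac{d\gamma}\gamma\le CS^2H^4\ell. \tag{14}$$

Fix $\gamma$. We use the previous step, statement 3 of Lemma 3 and chi-squared tail bounds. Outside an event of probability at most $Ce^{-cn/H^4}$, if $k\ge1$ then

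$$\|y\|\le2S\sqrt n,\qquad\|\varepsilon\|^2\ge n\Big(1-\frac1{4H^2}\Big),\qquad\|\varepsilon_\perp\|^2\le n\Big(1-\frac1{H^2}\Big)\Big(1+\frac1{4H^2}\Big).$$

In that case $(\varepsilon'r)^2/\|r\|^2=\|\varepsilon\|^2-\|\varepsilon_\perp\|^2\ge n/(2H^2)$. Since $\|r\|\le\|y\|$, this gives

$$\|r\|^2\le3SH\,|\varepsilon'r|. \tag{15}$$

The exceptional event contributes at most $CS^2ne^{-cn/H^4}\le CS^2H^4$ to the integrand of $I$. The event $\{k=0\}$ contributes at most $S^2$.

We next remove the absolute value in (15). Let $r_0$ be the projection of $X\beta^*$ onto $\gamma K$, and write $\varepsilon'r_0=\xi\|r_0\|$ with $\xi$ standard normal. Projections are firmly nonexpansive, so $\varepsilon'(r-r_0)\ge\|r-r_0\|^2$. Hence

$$\varepsilon'r\ge\|r-r_0\|^2-|\xi|\big(\|r\|+\|r-r_0\|\big)\ge-|\xi|\,\|r\|-\xi^2/4 .$$

It follows that $|\varepsilon'r|\le\varepsilon'r+2|\xi|\,\|r\|+\xi^2/2$ on the whole probability space.

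Apply Lemma 1 conditionally on $X$, with $\theta(k)=1/(n-k+1)$, and integrate. This gives

$$\int_1^\Gamma\mathbb E\frac{\varepsilon'r}{n-k+1}\,\frac{d\gamma}\gamma\le5\ell+1 .$$

Combining these estimates with the Cauchy–Schwarz inequality yields

$$I\le CS^2H^4\ell+CSH\big(\ell+\sqrt{\ell I}\big).$$

As $I$ is finite, (14) follows.

By (13) and (14), $\int_1^\Gamma V\,d\gamma/\gamma\le CnS^2H^4\ell$. Thus $\int_1^\Gamma\sqrt V\,d\gamma/\gamma\le C\sqrt n\,SH^2\ell$, which proves (12). ∎

**Proof of 2)** We bound the support size $s$, using the original scale of the weights, $\lambda_i=z(qi/p)$. Comparison with an integral gives

$$\lambda_1+\dots+\lambda_t=\frac pq\,F(qt/p)+O\big(\sqrt{\log(p/q)}\big).$$

Work on the event of Lemma 4. Suppose that the support has size $t\ge2$ at some $\gamma$, and put $t'=\lfloor t/2\rfloor$ and $\delta=\sqrt{(n+\log p)/t}$. The constraint of rank $t$ in the definition of $K$ is an equality at $u$, and the constraint of rank $t'$ is satisfied.

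Let $\Theta(x)=\log F(qx)-\log F(x)$. Since $F(x)\ge cx$, all relative errors above are $O_q(\delta)$. So either $\delta$ exceeds a positive constant depending on $q$, or eliminating $\|u\|$ between the two constraints gives

$$\Theta(t/p)\le\Theta(t'/p)+C_q\delta .$$

On the other hand, $-x\,dz/dx=(1-\Phi(z))/\phi(z)\ge c/(1+z)$. For $1/p\le x\le1$, this gives

$$x\Theta'(x)=\psi(z(qx))-\psi(z(x))\ge\frac{c\log(1/q)}{(1+z(q/p))^4}\ge\frac{c_q}{\log^2p}.$$

In both cases $\delta\ge c_q/\log^2p$. Hence $t\le C_qn\log^5p$.

Off the event of Lemma 4 we use $s\le p$. Therefore $\mathbb Es^2\le C_qn^2\log^{10}p$, and Hölder's inequality gives

$$\mathbb E\frac{D^2}{\nu^2}\le Cn\log p\,(\mathbb Es^2)^{1/2}\le C_qn^2\log^6p.$$

Inserting this in (11) and using (12) proves statement 2. ∎

**Proof of 3)** Here $\lambda_1+\dots+\lambda_t=\sqrt t$ and $y=\varepsilon$. We write $o(1)$ for quantities that tend to zero uniformly as $C_0\to\infty$.

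The function $\Psi(x)=F(x)/\sqrt x$, with $\Psi(0)=0$, is continuous on $[0,1]$. It has a unique maximizer $x_*\in(0,1)$, determined by $\psi(z_*)=1/2$, where $z_*=z(x_*)$. This equation and Mills' inequality give

$$\phi(z_*)=z_*x_*,\qquad\Psi(x_*)=2z_*\sqrt{x_*},\qquad z_*<1 .$$

Fix $\delta>0$ such that $(1+\delta)z_*^2<1$.

**A typical design.** Let $\mathcal G$ be the event on which the conclusion of Lemma 4 holds, $\|X\|\le3\sqrt p$, and

$$\#\{i:|X_i'w|\in A\}\le(1+\delta)\,p\int_A2\phi+Cn\log p \tag{16}$$

for every unit vector $w$ and every interval $A\subset[0,\infty)$. Inequality (16) follows from the Vapnik–Chervonenkis bound on relative deviations [6, Theorem 5.1], since the sets $\{x:|x'w|\in A\}$ form a class of VC dimension $O(n)$. Thus $\mathbb P(\mathcal G)\ge0.99$.

Suppose that $\mathcal G$ holds. By Lemma 4, $K$ lies between two centered balls of radii $(1+o(1))R$, where $R=1/(\Psi(x_*)\sqrt p)$. Suppose also that $k\ge1$, so that $u\in\partial K$. Each rank $t_j$ maximizes $\|X'u\|_{(t)}/\sqrt t$, and hence $t_j/p=x_*+o(1)$.

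Every outer normal to $K$ at $u$ makes an angle $o(1)$ with $u$. This applies to each $X\omega_j$, and by (2) the angle between $y$ and $u$ is also $o(1)$. Since $\|X\omega_j\|\ge\sqrt{t_j}/\|u\|$, we obtain

$$y'X\omega_j\ge c\,p\,\|y\|\quad\text{for all }j. \tag{17}$$

In particular, the integrand of (4) is nonnegative on $\mathcal G$.

**Clusters after the first are small.** The constraints of ranks $t_1$ and $t_k$ are equalities. If $k\ge2$, comparing them with those of ranks $t_1+1$ and $t_k-1$ gives

$$\lambda_{t_k}\le|X'u|_{\downarrow i}\le\lambda_{t_1+1}\qquad(t_1<i\le t_k).$$

Consider the interval $A=[\lambda_{t_k}/\|u\|,\lambda_{t_1+1}/\|u\|]$. Its endpoints are $z_*+o(1)$, and its length is at most $(1+o(1))(t_k-t_1)z_*/(2x_*p)$. By (16),

$$t_k-t_1\le\big((1+\delta)z_*^2+o(1)\big)(t_k-t_1)+Cn\log p.$$

Therefore $t_k-t_1\le Cn\log p$.

**There are many clusters.** Fix $\gamma\in[\sqrt n/(4R),\sqrt n/(2R)]$. On $\mathcal G$, Lemma 1 with $\theta=1$ gives

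$$\mathbb E[n-k\mid X]=\mathbb E[y'r\mid X]\le(1+o(1))\gamma R\sqrt n\le9n/16.$$

Hence $\mathbb P(k\ge n/4\mid X)\ge1/4$. Also $\sqrt n/2\le\|y\|\le2\sqrt n$ with probability at least $0.99$.

Since $h=\widehat\beta$ lies in the range of $Q$, (9) gives $\alpha^2=\|a\|^2+(u'X\widehat\beta)^2/\|u\|^2$. Moreover $\|a\|\ge J_\lambda(\omega_k)/(\sqrt{t_k}\|u\|)=1/\|u\|$. Thus $\|u\|^{-2}\le\alpha^2\le\|X\|^2+\|y\|^2$. It follows that the $\mathcal F$-measurable event

$$\mathcal E=\big\{k\ge n/4,\ \ t_k-t_1\le Cn\log p,\ \ \|r\|\ge\sqrt n/5,\ \ c\sqrt p\le\alpha\le C\sqrt p\big\}$$

has probability at least $1/5$.

**Many gaps move fast.** Let $d_1,\dots,d_k$ be the basis of the range of $W$ dual to the levels, so that $\dot g_j=d_j'\dot\beta$. The vector $d_j$ is supported on clusters $j$ and $j+1$ (on cluster $k$ alone if $j=k$), and $\|d_j\|^2\ge1/(t_j-t_{j-1})$.

The vectors $d_j$ with $j$ even are orthogonal. By Bessel's inequality, at most two of them have squared cosine at least $1/2$ with $Qa$. On $\mathcal E$, there are therefore at least $n/20$ even indices $j$ for which this squared cosine is below $1/2$ and $t_j-t_{j-1}\le C\log p$. For such $j$, the projection of $\Sigma^{-1/2}Q'd_j$ onto $e^\perp$ has norm

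$$\min_{x\in\mathbb R}\|\Sigma^{-1/2}(Q'd_j-xa)\|\ge\min_{x\in\mathbb R}\|Q'd_j-xa\|\ge\frac c{\sqrt{\log p}}.$$

Now condition on $\mathcal F$ and apply statement 1 of Lemma 3. With probability at least $7/8$, both $\kappa^2$ and $\eta^2$ are at most $16(n+2)$. Given such values, each selected $\gamma\dot g_j$ is Gaussian with standard deviation at least $c/\sqrt{p\log p}$.

After decreasing $c$, each selected $|\gamma\dot g_j|$ falls below $c/\sqrt{p\log p}$ with probability at most $1/8$. By Markov's inequality, at least half of them exceed this value with probability at least $3/4$. So, with conditional probability at least $1/2$ on $\mathcal E$,

$$\sum_j|\gamma\dot g_j|\ge\frac{c\,n}{\sqrt{p\log p}}. \tag{18}$$

**Conclusion.** With probability at least $0.1-0.02$, inequality (18), the event $\mathcal G$ and the bound $\|y\|\ge\sqrt n/2$ hold together. Apply Theorem 1 to each design in $\mathcal G$. By (17), we may keep only this event and the chosen range of $\gamma$, which has mass $\log2$ for $d\gamma/\gamma$. We obtain

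$$\mathbb EN\ge c\,p\sqrt n\cdot\frac n{\sqrt{p\log p}}=c\,\frac{n^{3/2}p^{1/2}}{\sqrt{\log p}}.\qquad∎$$

### Proof of Theorem 3

We use the normalization leading to (10). Let $M=Q(Q'X'XQ)^{-1}Q'$, where $Q$ is an orthonormal basis of the range of $W$, and let $M=0$ if $k=0$. Then $\gamma\dot\beta=-MX'r$ and $MX'XM=M$. Hence

$$\mathbb E\|\gamma\dot\beta\|^2\le U(\gamma):=\mathbb E\big[\|r\|^2\,\mathrm{tr}M\big].$$

**Two bounds on $U$.** We claim that

$$U(\gamma)\le\frac2\sigma\,\mathbb E\big[r'G\widehat\beta\big]+2(n+2)\,\mathbb E\|\widehat\beta\|^2,\qquad U(\gamma)\le\frac1\sigma\,\mathbb E\big[r'G\widehat\beta+\varepsilon'r\,\|\widehat\beta\|^2\big]. \tag{19}$$

To justify integration by parts, first add $\rho\|b\|^2/2$ to the objective (1), with $\rho>0$. In this paragraph and the next, $\widehat\beta,r,Q$ refer to the modified problem, and $M=Q(Q'X'XQ+\rho I)^{-1}Q'$. The solution is locally Lipschitz in $(X,y)$. On the set where it has a given pattern, it agrees with a smooth function. Differentiating that function gives, almost everywhere,

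$$\frac{\partial\widehat\beta}{\partial X_{il}}=M\big(e_lr_i-X'e_i\widehat\beta_l\big),\qquad\frac{\partial\widehat\beta}{\partial y}=MX',$$

where $e_i,e_l$ are canonical basis vectors. All these quantities have polynomial growth, because $\|M\|\le1/\rho$, $\|r\|\le\|y\|$ and $\|\widehat\beta\|\le\|y\|/\sqrt\rho$.

Put $m=n-\mathrm{tr}(XMX')\in[0,n]$. Stein's lemma in $X$ and in $y$ gives

$$\begin{aligned}\sigma^{-1}\mathbb E\big[r'G\widehat\beta\big]&=\mathbb E\big[\|r\|^2\mathrm{tr}M-2\widehat\beta'MX'r-m\|\widehat\beta\|^2\big],\\ \sigma^{-1}\mathbb E\big[\varepsilon'r\,\|\widehat\beta\|^2\big]&=\mathbb E\big[2\widehat\beta'MX'r+m\|\widehat\beta\|^2\big].\end{aligned}$$

Their sum is the second relation in (19), with equality. Since $\|MX'\|^2\le\|M\|$, we have $2\widehat\beta'MX'r\le\frac12\|r\|^2\mathrm{tr}M+2\|\widehat\beta\|^2$. The first identity then gives the first relation.

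Now let $\rho\to0$. For regular $X$, the modified solution converges to the SLOPE solution and has no larger Euclidean norm. The right-hand sides of (19) converge by dominated convergence.

For small $\rho$, the levels of the modified solution include those of the SLOPE solution. The formula

$$x'Mx=\max_{b\in\mathrm{range}(Q)}\big(2x'b-\|Xb\|^2-\rho\|b\|^2\big)$$

then shows that the lower limit of $\mathrm{tr}M$ is at least its value for $\rho=0$. Fatou's lemma proves (19).

**Integration over $\gamma$.** Since $\sigma\sqrt n\le1$, the variable $\|y\|$ and each column norm $\|X_i\|$ have bounded moments of any fixed order. The $L^4$ norm of $\max_i\|G_i\|$ is at most $C(\sqrt n+\sqrt{\log p})$. We also have

$$|r'G\widehat\beta|\le\|r\|\,\|\widehat\beta\|_1\max_i\|G_i\|,\qquad \|\widehat\beta\|\le\|\widehat\beta\|_1\le\|y\|/\nu .$$

Use $\|r\|\le\|y\|$ in the first bound of (19), and $\|r\|\le\gamma/\nu$ in the second. By Lemma 2,

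$$U(\gamma)\le C\min\Big(\frac{n\log p}{\sigma^2},\ \frac{\gamma\sqrt p}{\sigma^4}\Big).$$

Next, $\mathbb E\|X'\varepsilon\|_1^4\le Cp^4$ and $\mathbb E\|X'y\|^2\le Cp$. By (10), $\mathbb P(k\ge1)\le Cp/\gamma^2$, and so

$$\mathbb E\big[\|X'\varepsilon\|_1^2\,\mathbf 1(k\ge1)\big]\le Cp^2\min(1,\sqrt p/\gamma).$$

Apply the Cauchy–Schwarz inequality in (5), with $\tau=\sigma$. We conclude that

$$\mathbb EN\le C\,\frac{np\sqrt{\log p}}{\sigma^2}\int_0^\infty\min\Big(1,\frac{\gamma\sqrt p}{\sigma^2},\frac{\sqrt p}\gamma\Big)^{1/2}\frac{d\gamma}\gamma\le C\,\frac{np}{\sigma^2}\log^{3/2}\frac p\sigma.\qquad∎$$
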